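\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\etab}{\overline{\eta}}

\title{A short proof of the effective resistance bound\\ for quantum backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jarret and Wan (arXiv:1711.05295) on
finding a marked vertex in a bounded-degree tree of unknown structure. Suppose
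that upper bounds $T$ and $n$ on the size and depth of the tree are known, and
that it contains $k\geq1$ marked vertices at effective resistance $\etab$ from
the root. Knowing neither $k$ nor $\etab$, our algorithm finds a marked vertex
with bounded error using an expected $\cO(\sqrt{T\etab}\log^2(2k\etab))$
queries. If $k=0$, it reports this using an expected $\cO(\sqrt{Tn})$ queries.
These bounds imply the original one.

The search consists of running a quantum walk for a random time and measuring.
We show that the mean of the resulting state is given exactly by the solution of
a least-squares problem, and we bound the success probability by a telescoping
sum of the minimum values. No phase estimation, amplitude estimation, spectral
gap lemma or descent through the tree is needed.
\end{abstract}

\section{Introduction}

This paper concerns the problem of finding a marked vertex in a rooted tree that
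can only be explored locally. The problem arises in backtracking algorithms for
constraint satisfaction, where the vertices are partial assignments and the
marked vertices are solutions. Montanaro \cite{Mon}, building on a quantum walk
of Belovs \cite{Bel13}, showed that $\cO(\sqrt{Tn})$ queries suffice to decide
whether a tree of size at most $T$ and depth at most $n$ has a marked vertex.
Producing such a vertex is harder when there may be many of them. Jarret and Wan
\cite{JW} solved this problem with a bound in terms of effective resistance.

We reprove their theorem, with a somewhat better bound, from two lemmas about a
single quadratic function. We hang an extra edge below each marked vertex and
consider the minimum of an energy on the resulting tree. For a long enough walk,
this minimum is at least $1/2$ when the extra edges are heavy, and it is at most
$3/8$ when they are light. Halving their weight lowers it by at most twice the
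probability that the walk is found on one of them. Trying each weight in turn
therefore reveals a marked vertex with constant probability.

\subsection{Previous work}

Let $k$ be the number of marked vertices and $\etab$ the effective resistance
between them and the root. Let $\etab_{\max}\geq\etab$ be the largest finite
value of the corresponding resistance over all subtrees. The main theorem of
Ref.~\cite{JW} reads as follows, in the setting recalled in
subsection~\ref{sec:setting}.

\begin{thm}[{\cite[Theorem 5]{JW}}]\label{thm:JW}
For every $0<\delta<1$, a quantum algorithm can output a marked vertex, or
``none'' if there is none, with failure probability at most $\delta$ and
$\cO(\sqrt{T\etab_{\max}}\log^4(k\etab)\log(1/\delta))$ queries. It needs
$\cO(1)$ auxiliary operations per query and $\mathrm{poly}(n)$ space.
\end{thm}

The logarithms here are to be read as at least $1$, and the analysis in
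Ref.~\cite{JW} is of the expected cost. For $k=0$ the expression is undefined,
and the cost given there is Montanaro's $\widetilde{\cO}(\sqrt{Tn})$. The proof
estimates the resistance by amplitude estimation and approximates an electric
flow state by phase estimation. It then measures that state, moves to a subtree,
and bounds the number of such moves by an entropy argument. The sampling process
has since been studied on general graphs by Apers and Piddock \cite{AP}, and
implemented with transducers by Apers, Roland and Zhang \cite{ARZ}.

The closest work to ours, and the simplest earlier route to a bound of this kind
that we know, is that of Piddock \cite{Pid}. He finds a marked vertex in a graph
of total weight at most $W$ in $\cO(\sqrt{W\etab}\log^3k)$ steps. We take two
ideas from him. One is to attach edges of adjustable weight to the marked
vertices, a relative of the interpolated walks of Refs.~\cite{KMOR,AGJK}. The
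other is that the change in energy caused by varying this weight measures the
amplitude on those edges. Piddock applies these ideas to the electric flow state,
which the walk can only approximate. His proof accordingly needs the effective
spectral gap lemma, bounds on the voltages, an error analysis of phase
estimation, and two searches by amplitude estimation to locate the parameters.

Measuring after a random number of steps is also a known device. Apers, Gily\'en
and Jeffery \cite{AGJ} show that it finds marked vertices in general graphs, but
their proof passes through the analysis of a quantum fast-forwarding algorithm
and of classical commute times. Belovs \cite{Bel24} has a short argument with
transducers for the case of a unique marked vertex.

Our contribution is to replace the electric flow by the minimiser of a penalised
energy. A geometrically distributed running time reproduces this minimiser
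exactly (Lemma~\ref{lem:mean}), so there is no approximation error to control.
The energy itself is bounded using the constant function and the definition of
resistance (Lemma~\ref{lem:energy}).

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $\cT$ be a tree of bounded degree with an unmarked root, accessed as in
subsection~\ref{sec:setting}, with known upper bounds $T$ and $n$ on its size
and depth. Put
\[
Q=\begin{cases}
\sqrt{T\etab}\,\log^2(2k\etab) & \text{if } k\geq1,\\
\sqrt{Tn} & \text{if } k=0.
\end{cases}
\]
For every $0<\delta<1$, Algorithm~\ref{alg:find}, which is given neither $k$ nor
$\etab$, makes $\cO(Q\log(2/\delta))$ queries in expectation. With probability
at least $1-\delta$, it stops within $\cO(Q\log(2/\delta))$ queries and returns
a marked vertex if $k\geq1$ and ``none'' if $k=0$. It uses $\cO(1)$ auxiliary
operations per query and $\mathrm{poly}(n)$ space.
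\end{thm}

Since $\etab\leq\etab_{\max}$, this implies Theorem~\ref{thm:JW}. The only
outside facts used in the proof are Dirichlet's principle, which may be taken as
the definition of $\etab$, and elementary probability inequalities. We do not
need, and do not reprove, the resistance estimation and detection results that
serve as subroutines in Ref.~\cite{JW}.

\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

The model is that of Refs.~\cite{Mon,JW}. We are given the root $r$ of a
bounded-degree tree $\cT$, the bounds $T$ and $n\geq1$, an oracle $h$ that lists
the children of a vertex, and an oracle $f$ with $f(v)=1$ exactly when $v$ is
marked. One query checks the root, so we assume $f(r)=0$. A vertex is stored as
its path from the root, so that its parent and depth are available. We may assume
$\log T=\cO(n)$. An auxiliary operation is an elementary manipulation of a label
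or counter, or an exact gate on a constant number of qubits. As usual, the
counter for the $\cO(\log(2/\delta))$ repetitions is not included in the space.

\subsection{Notation}

\begin{itemize}
\item $p(v)$ is the parent of $v$, and $c\leftarrow v$ means that $c$ is a child
of $v$.
\item $V$ is the set of vertices with no marked proper ancestor. The walk
ignores all other vertices of $\cT$.
\item $\cM$ is the set of marked vertices in $V$. They are leaves of the tree on
$V$, and $|\cM|\leq k$.
\item $A$ and $B$ are the sets of vertices in $V$ of even and odd depth.
\item $\log$ denotes the logarithm to base $2$.
\end{itemize}

\subsection{Effective resistance}

Suppose that $k\geq1$. Dirichlet's principle \cite[Chapter 2]{LP} states that
\begin{equation}\label{eq:dirichlet}
\frac1{\etab}=\min\Big\{\sum_{v\in V\setminus\{r\}}(u_{p(v)}-u_v)^2\;:\;
u\in\mathbb{R}^V,\ u_r=1,\ u_m=0\text{ for all }m\in\cM\Big\}.
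\end{equation}
Restricting to $V$ loses nothing, because $u$ can be extended by zero below
$\cM$. Taking $u=1$ outside $\cM$ gives $1/\etab\leq k$. The Cauchy--Schwarz
inequality along a path from $r$ to $\cM$ gives $1/\etab\geq1/n$. Thus
\begin{equation}\label{eq:range}
1/T\leq 1/k\leq\etab\leq n .
\end{equation}

\subsection{Diffusion operators}\label{sec:diffusion}

Give each $m\in\cM$ a single new child $m'$, called a \emph{flag}. The walk takes
place in the space with orthonormal basis indexed by $V$ and the flags. Let $P$
be the projector onto the span of the flags.

The walk depends on two integers $t\geq1$ and $j\geq0$. Put $\rho=t^2/(2T)$ and
define weights
\[
w_r=1,\qquad w_v=\rho\quad(v\in V\setminus\{r\}),\qquad
w_{m'}=2^{-j}\rho\quad(m\in\cM).
\]
For every $v\in V$, marked or not, let
\[
\ket{\psi_v}=\sqrt{w_v}\,\ket v-\sum_{c\leftarrow v}\sqrt{w_c}\,\ket c .
\]
Let $\Pi_A$ and $\Pi_B$ project onto the spans of $\{\ket{\psi_v}\}_{v\in A}$
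and $\{\ket{\psi_v}\}_{v\in B}$, and set
\[
R_A=I-2\Pi_A,\qquad R_B=I-2\Pi_B,\qquad U=R_BR_A .
\]
Note that $\Pi_B\ket r=0$. A \emph{step} is an application of $U$ or $U^{-1}$,
possibly controlled.

The vectors $\ket{\psi_v}$ with $v\in A$ have disjoint supports, so $R_A$ is a
direct sum of local reflections, and it is implemented as in Ref.~\cite{Mon}.
Write a basis state as a vertex $v$ of even depth together with a pointer to $v$
or to one of its children. Query $f(v)$ and $h(v)$, which determine
$\ket{\psi_v}$, apply the reflection to the pointer, and undo the queries. If $v$
is a flag, do nothing. The same method gives $R_B$, which leaves $\ket r$ alone.
Hence a step costs $\cO(1)$ queries and auxiliary operations.

\section{Algorithms}

Let $G$ and $G'$ be independent geometric random variables of mean $t$:
\[
\Pr(G=g)=\Pr(G'=g)=\frac{t^g}{(t+1)^{g+1}},\qquad g=0,1,2,\dots
\]
They can be generated during the walk by tossing one biased coin per step.

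\begin{alg}[\textit{Sample}$(t,j)$]\label{alg:sample}\leavevmode
\begin{enumerate}
\item Prepare $\ket r$. Apply $U$ a total of $G$ times, and then $U^{-1}$ a total
of $G'$ times.
\item Measure in the computational basis. If the outcome is a flag $m'$, return
$m$.
\end{enumerate}
\end{alg}

To recognise the case $k=0$, we use the Hadamard test for the same walk with
$j=0$ and $t=t_0:=\lceil2\sqrt{Tn}\,\rceil$. That is, \textit{Test} prepares
$\ket+\ket r$, applies $U^{G-G'}$ controlled on the first qubit, and accepts if
that qubit is then found in the state $\ket+$.

The full algorithm tries all parameters under a growing budget, in the familiar
manner of Ref.~\cite{BBHT}.

\begin{alg}[Search]\label{alg:find}
Let $N=\lceil128\ln(8/\delta)\rceil$. In round $i=0,1,2,\dots$, do the following.
\begin{enumerate}
\item For each $\ell=0,\dots,i$ and each $j=1,\dots,2^{i-\ell}$, run
\textit{Sample}$(4^\ell,j)$ a total of $N$ times. If a vertex is returned, output
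it and stop.
\item If $4^i\geq t_0$, run \textit{Test} a total of $N\lfloor4^i/t_0\rfloor$
times. If the fraction of runs that accept is less than $11/16$, output ``none''
and stop.
\end{enumerate}
\end{alg}

\section{Analysis}

Subsection~\ref{sec:mean} identifies the mean state of the walk, and
subsection~\ref{sec:energy} bounds the success probability of
Algorithm~\ref{alg:sample}. In both, $t$ is fixed. Subsection~\ref{sec:cost}
adds up the cost of Algorithm~\ref{alg:find}.

\subsection{The mean state of the walk}\label{sec:mean}

For $u\in\mathbb{R}^V$, define the real vectors
\[
\ket a=\sum_{v\in A}u_v\ket{\psi_v},\qquad
\ket b=\sum_{v\in B}u_v\ket{\psi_v},\qquad
\ket\phi=\ket r-\ket a-\ket b .
\]
Reading off the coordinates of $\ket\phi$ gives
\begin{equation}\label{eq:phi}
\|\phi\|^2=(1-u_r)^2+\rho\sum_{v\in V\setminus\{r\}}(u_{p(v)}-u_v)^2
+2^{-j}\rho\sum_{m\in\cM}u_m^2 .
\end{equation}
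We add a penalty to this electrical energy and minimise:
\[
\cE_j(u)=\|\phi\|^2+\lambda\|a\|^2,\qquad \lambda=\frac1{4t(t+1)},\qquad
E_j=\min_{u\in\mathbb{R}^V}\cE_j(u).
\]
This is a linear least-squares problem, so the minimum is attained.

\begin{lemma}\label{lem:mean}
If $u$ minimises $\cE_j$, then $\ket\phi=\Ex\big[U^{G-G'}\big]\ket r$ and
$\braket r\phi=E_j$.
\end{lemma}

\begin{proof}
Setting the derivative with respect to each $u_v$ to zero gives
\[
\Pi_A\ket\phi=\lambda\ket a,\qquad \Pi_B\ket\phi=0 .
\]
Since $\ket r=\ket\phi+\ket a+\ket b$, we obtain
$\braket r\phi=\|\phi\|^2+\lambda\|a\|^2=E_j$. The same two equations give
$U^{-1}\ket\phi=\ket\phi-2\lambda\ket a$ and
$U\ket\phi=\ket\phi-2\lambda R_B\ket a$. Therefore
\[
(2I-U-U^{-1})\ket\phi=4\lambda(I-\Pi_B)\ket a=4\lambda(\ket r-\ket\phi),
\]
where the last equality holds because $I-\Pi_B$ fixes $\ket r$ and $\ket\phi$ and
annihilates $\ket b$. By the choice of $\lambda$, this rearranges to
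\[
\ket r=\big[(t+1)I-tU\big]\big[(t+1)I-tU^{-1}\big]\ket\phi .
\]
Summing geometric series shows that the two brackets are the inverses of
$\Ex[U^{G}]$ and $\Ex[U^{-G'}]$. The claim follows because $G$ and $G'$ are
independent.
\end{proof}

\subsection{Algorithm~\ref{alg:sample}}\label{sec:energy}

Let $q_j$ be the probability that \textit{Sample}$(t,j)$ returns a vertex. Any
vertex that it returns is marked.

\begin{lemma}\label{lem:energy}
The minimum energies satisfy the following.
\begin{enumerate}
\item[(a)] If $k\geq1$ and $\rho\geq2\etab$, then $E_0\geq1/2$.
\item[(b)] $E_j\leq1/4+2^{-j}k\rho$ for every $j\geq0$.
\item[(c)] $E_{j-1}-E_j\leq2q_j$ for every $j\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any $u$ and replace its values on $\cM$ by zero. This affects only the
edges entering $\cM$, and on those edges
$u_{p(m)}^2\leq2(u_{p(m)}-u_m)^2+2u_m^2$. Hence Eq.~\eqref{eq:dirichlet},
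rescaled by $u_r$, gives
\[
\frac{u_r^2}{\etab}\leq2\sum_{v\in V\setminus\{r\}}(u_{p(v)}-u_v)^2
+2\sum_{m\in\cM}u_m^2 .
\]
By Eq.~\eqref{eq:phi} and $\rho\geq2\etab$, it follows that
$\cE_0(u)\geq(1-u_r)^2+u_r^2\geq1/2$.

(b) Take $u_v=1$ for all $v$. Then $\|\phi\|^2\leq2^{-j}k\rho$ by
Eq.~\eqref{eq:phi}. The vectors summed in $\ket a$ have disjoint supports, so
$\|a\|^2$ is at most the sum of all the weights, which is at most
$1+2T\rho=1+t^2$. Finally, $\lambda(1+t^2)\leq1/4$.

(c) Let $u$ minimise $\cE_j$. With $u$ held fixed, replacing $j$ by $j-1$
multiplies the flag coordinates of $\ket\phi$ and $\ket a$ by $\sqrt2$ and changes
no others. Moreover, $\braket{m'}{a}$ equals $-\braket{m'}{\phi}$ if $m\in A$, and
is zero otherwise. Thus
\[
E_{j-1}-E_j\leq\cE_{j-1}(u)-\cE_j(u)
=\|P\ket\phi\|^2+\lambda\|P\ket a\|^2\leq2\|P\ket\phi\|^2 .
\]
By Lemma~\ref{lem:mean} and Jensen's inequality,
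$\|P\ket\phi\|^2\leq\Ex\,\|PU^{G-G'}\ket r\|^2=q_j$.
\end{proof}

\begin{cor}\label{cor:success}
If $k\geq1$, $t\geq2\sqrt{T\etab}$ and $L$ is an integer with $2^L\geq8k\rho$,
then $\sum_{j=1}^Lq_j\geq1/16$. Furthermore, \textit{Test} accepts with
probability at least $3/4$ if $k\geq1$, and at most $5/8$ if $k=0$.
\end{cor}

\begin{proof}
The condition on $t$ says that $\rho\geq2\etab$. Summing (c) and then using (a)
and (b),
\[
2\sum_{j=1}^Lq_j\geq E_0-E_L\geq\frac12-\frac38=\frac18 .
\]
By Lemma~\ref{lem:mean}, \textit{Test} accepts with probability
$\frac12\big(1+\mathrm{Re}\,\Ex\bra rU^{G-G'}\ket r\big)=\frac12(1+E_0)$, where
$t=t_0$. If $k\geq1$, then $\rho\geq2n\geq2\etab$ and (a) gives $E_0\geq1/2$. If
$k=0$, then (b) gives $E_0\leq1/4$.
\end{proof}

\subsection{Algorithm~\ref{alg:find}}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A call to \textit{Sample} or \textit{Test} takes $G+G'$ steps, which is $2t$ on
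average. The expected number of steps in round $i$ is therefore at most
\begin{equation}\label{eq:round}
2N\sum_{\ell=0}^i4^\ell2^{i-\ell}+2N4^i\leq6N4^i .
\end{equation}
The round makes $\cO(N4^i)$ calls, so the one preparation and measurement in each
call will not affect our bounds.

\emph{Errors.} Consider the $s$-th round in which step 2 is executed. It runs
\textit{Test} at least $sN$ times, and the threshold $11/16$ is at distance $1/16$
from both bounds in Corollary~\ref{cor:success}. By Hoeffding's inequality
\cite{Hoe}, the observed fraction falls on the wrong side with probability at
most $e^{-sN/128}\leq(\delta/8)^s$. The only possible wrong output is ``none''
when $k\geq1$, so the output is wrong with probability at most
$\sum_{s\geq1}(\delta/8)^s\leq\delta/7$.

\emph{Stopping.} We claim that there is an $i_*$ with $4^{i_*}=\cO(Q)$ such that
every round $i\geq i_*$, if reached, stops the algorithm with probability at
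least $1-\delta/8$. If $k=0$, take the first round that executes step 2. If
$k\geq1$, let $\ell_*$ and $s_*$ be the least integers with
\[
4^{\ell_*}\geq2\sqrt{T\etab},\qquad 2^{s_*}\geq\log(256k\etab),
\]
and put $i_*=\ell_*+s_*$. Both integers are positive by Eq.~\eqref{eq:range}, and
$4^{i_*}\leq32\sqrt{T\etab}\log^2(256k\etab)=\cO(Q)$. For $t=4^{\ell_*}$ we have
$\rho<32\etab$, so Corollary~\ref{cor:success} applies with $L=2^{s_*}$. Every
round $i\geq i_*$ includes $N$ calls to \textit{Sample}$(t,j)$ for each
$j=1,\dots,L$. They all fail with probability
$\prod_{j=1}^L(1-q_j)^N\leq e^{-N/16}\leq\delta/8$, which proves the claim.

\emph{Cost.} Put $\tau=4^{i_*}$. By Eq.~\eqref{eq:round}, rounds $0,\dots,i_*$
take at most $8N\tau$ steps in expectation. Round $i_*+s$ is reached with
probability at most $8^{-s}$, so the later rounds contribute at most
$\sum_{s\geq1}8^{-s}\cdot6N4^s\tau=6N\tau$. The expected cost is thus
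$\cO(N\tau)=\cO(Q\log(2/\delta))$.

For the tail bound, draw all the geometric variables of rounds $0,\dots,i_*$ in
advance and let $S$ be their sum. Each has mean $t\leq\tau$, so for
$z=1+1/(2\tau)$ it satisfies $\Ex[z^G]=(1-t/(2\tau))^{-1}\leq e^{t/\tau}$. Hence
$\Ex[z^S]\leq e^{8N}$. Since $z^{2\tau}\geq2$, Markov's inequality gives
$\Pr(S\geq32N\tau)\leq e^{8N}2^{-16N}\leq\delta/8$. Except with probability
$\delta/7+\delta/8+\delta/8<\delta$, the algorithm therefore stops by round $i_*$,
within $32N\tau$ steps, with a correct answer.

Each step uses $\cO(1)$ queries and auxiliary operations, and the quantum memory
holds one vertex and the workspace for one step. By Eq.~\eqref{eq:range}, $i_*$ is
at most a known quantity of order $\log(2Tn)$. We may end the loop after that
round with the answer ``none'' without affecting any of the bounds above. The
counters then also fit in $\mathrm{poly}(n)$ space.
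\end{proof}

\section{Consequences: Grover search and multiple solutions}

The degree bound was used only to count auxiliary operations and space, so the
query bound holds for trees of any degree. For a star with $T-1$ leaves, of which
$k\geq1$ are marked, we have $\etab=1/k$. The logarithmic factor then disappears,
and for constant $\delta$ we recover the optimal $\cO(\sqrt{T/k})$ cost of
unstructured search \cite{BBHT}.

To list all $k\geq1$ marked vertices of a tree, store and unmark each one as it is
found, as in Ref.~\cite{JW}, and use failure probability $\delta/(2s^2)$ in the
$s$-th search. Since the resistance is at most $n$ whenever a marked vertex
remains, this succeeds with probability at least $1-\delta$ within
$\cO(k\sqrt{Tn}\log^2(2kn)\log(2k/\delta))$ queries.

\section{Future directions}

We have not tried to optimise the logarithmic factor. Replacing $2^{i-\ell}$ in
Algorithm~\ref{alg:find} by $\lceil\beta^{i-\ell}\rceil$, for a fixed
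$\beta\in(1,4)$, keeps the cost of round $i$ at $\cO(N4^i)$ and changes the
exponent $2$ to $\log_\beta4$, which can be made arbitrarily close to $1$. Some
dependence on $\log(2k\etab)$ remains, because the drop in energy may be spread
over that many flag weights. It would be interesting to know whether
$\cO(\sqrt{T\etab})$ queries always suffice.

\end{document}
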